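# The Price of Stable Variable Selection on an Arbitrary Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-design regression on a dictionary of $p$ arbitrarily correlated features, we ask how close the coefficient vectors computed from two independent samples can be if they must also predict well. The answer is governed by an effective rank $\mathcal N(\lambda)$ of the dictionary. The elastic net with suitable random weights has risk $O(\lambda\log p)$, selects $O(\mathcal N(\lambda))$ features, and moves by $O(\sqrt{\mathcal N(\lambda)/(n\lambda)})$ in $\ell_1$-norm when the sample is redrawn. On each dictionary whose effective rank grows polynomially, no estimator with risk below a small multiple of $\lambda$ is more stable, up to a constant. Over all dictionaries, the optimal instability at risk $\eta$ is exactly of order $\min\{1,\log p/(\eta\sqrt n)\}$. Stable selection is therefore possible if and only if $\log p=o(\sqrt n)$, whereas prediction only needs $\log p=o(n)$. Finally, the elastic net with equal weights can be unstable on a single group of almost identical features, and a deterministic method that is stable and accurate for all designs must sometimes select a constant fraction of the dictionary.

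## 1. Introduction

We work in random-design regression with the square loss. A training set $\mathbf Z$ consists of $n$ independent copies $Z_i=(X_i,Y_i)$ of a pair $(X,Y)$. The regression function $f^*(x)=\mathbb E[Y\mid X=x]$ is approximated by combinations $f_\beta=\sum_\gamma\beta_\gamma\varphi_\gamma$ of $p$ features. In applications such as gene expression analysis, the vector $\beta$ is itself the outcome of the study, $p$ is much larger than $n$, and the features are strongly correlated. Many vectors then predict equally well, and a true one cannot be identified. One can still demand that a second training set lead to nearly the same answer.

This demand is a main reason given by De Mol, De Vito and Rosasco [6] for preferring the elastic net of Zou and Hastie [22] to the Lasso. In an example with two features, they show that the Lasso jumps under resampling and that the $\ell_2$-penalty removes the jump at the expense of sparsity. For linearly dependent features, their bound on the $\ell_2$ sample error [6, Proposition 7] is of order $\kappa/(\varepsilon\lambda\sqrt n)$. Here $\varepsilon\lambda$ multiplies the $\ell_2$-penalty and $\kappa=\sup_x\sum_\gamma\varphi_\gamma(x)^2$. For normalized features $\kappa$ is of order $p$, so the bound says nothing when $p>n$. Analyses designed for large $p$ impose irrepresentable or restricted eigenvalue conditions [9, 12].

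Two questions remain. How stable can the coefficients be on a given dictionary at a given accuracy? How much sparsity has to be given up? To answer them we introduce three definitions. Below, $\|\cdot\|$ is the norm of $L^2(\mu)$, where $\mu$ is the law of $X$.

**Definition 1.** An estimator is an integrable map $\hat\beta(\mathbf Z,\omega)\in\mathbb R^p$, where $\omega$ is a random seed independent of the data. If $\mathbf Z'$ is a second, independent training set, the *risk* and the *instability* are
$$\mathcal R=\mathbb E\|f_{\hat\beta}-f^*\|^2,\qquad \mathcal I=\mathbb E\|\hat\beta(\mathbf Z,\omega)-\hat\beta(\mathbf Z',\omega)\|_1 .$$

The $\ell_1$-distance bounds the total weight of the features selected on one sample and discarded on the other. The $\ell_2$-distance, in contrast, can be small for vectors with disjoint supports. Also, $\mathbb E\|\hat\beta-\beta^\circ\|_1\ge\mathcal I/2$ for every fixed $\beta^\circ$. A lower bound on $\mathcal I$ thus applies to the estimation of any representation of $f^*$, including the elastic-net representation of [6].

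**Definition 2.** A set of $k$ features is *$\lambda$-independent* if each of them is at squared distance greater than $k\lambda$ from the span of the others. The *effective rank* $\mathcal N(\lambda)$ is one plus the largest size of a $\lambda$-independent set.

**Definition 3.** Let $\xi_1,\dots,\xi_p$ be independent logistic variables with distribution function $F(u)=1/(1+e^{a-u})$ and center $a=8\log p$. Put $w_\gamma=\max\{1,\xi_\gamma\}$. The *randomly weighted elastic net* $\beta_n^\lambda$ is the minimizer of
$$\frac1n\sum_{i=1}^n\big(Y_i-f_\beta(X_i)\big)^2+\lambda\sum_\gamma\big(2w_\gamma|\beta_\gamma|+\varepsilon\beta_\gamma^2\big).\tag{1}$$
For $\varepsilon=0$ we take the minimizer of least $\ell_2$-norm.

This is the weighted estimator of [6] with a particular choice of weights. The weights form the seed: they are drawn once and used for both samples.

We now summarize our results. Suppose that $n\lambda\ge C_0\mathcal N(\lambda)\log p$ for a large constant $C_0$. Theorem 1 states that, whatever the correlations and for all $\varepsilon\in[0,1]$,
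$$\mathcal R\lesssim\lambda\log p,\qquad \mathbb E|\operatorname{supp}\beta_n^\lambda|\lesssim\mathcal N(\lambda),\qquad \mathcal I\lesssim\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}}.\tag{2}$$
The fluctuation in $\ell_2$-norm is $O(1/\sqrt{n\lambda})$, with no dependence on $\kappa$ or $\varepsilon$.

Theorem 2 is a converse for each individual dictionary. Under a growth condition on $\mathcal N$, every estimator with risk at most $c\lambda$ has instability at least of the order in (2), even if it knows $\mu$ and need not be sparse. The two theorems differ by a factor $\log p$ in the risk. This factor cannot be removed in general: by Theorem 3, the best instability at risk $\eta$ on the worst dictionary is of order
$$\min\Big\{1,\frac{\log p}{\eta\sqrt n}\Big\}.\tag{3}$$

As for sparsity, Theorem 4 shows that a method which is stable and accurate for all designs, selects $k$ features and uses $L$ possible seeds must have $kL\gtrsim p$. The loss of sparsity observed in [6] is thus severe for every deterministic method, and (2) shows that randomization avoids it.

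Several lines of earlier work are close to ours. Random penalty weights were proposed by Meinshausen and Bühlmann [16], who combine them with subsampling and prove consistency under a sparse eigenvalue condition. Xu, Caramanis and Mannor [19] show that discarding redundant features conflicts with uniform stability. Minimax risks under algorithmic stability constraints are studied in [3], and the reproducibility of selected sets and the effect of bagging in [23].

Comparing two samples under a common seed is the idea behind replicability [11]. There the outputs must coincide exactly, and the squared logarithm of the class size is known to enter the sample complexity [2]; see also [14, 20]. The threshold given by (3) is an analogue for real coefficient vectors. Topological obstructions to replicability and the role of random bits are treated in [4, 10]. For prediction alone on an arbitrary design, rates are determined up to logarithms by Kolmogorov widths [21], to which $\mathcal N$ is closely related. To our knowledge, none of these works gives the trade-offs (2) and (3).

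Section 2 states the assumptions and studies the effective rank. Section 3 analyzes the minimizer of (1) as a function of the weights. Section 4 proves (2), and Section 5 contains the lower bounds.

## 2. Mathematical setting

### 2.1. Notation and assumptions

**Assumption 1.** The features $\varphi_1,\dots,\varphi_p:\mathcal X\to[-1,1]$ are measurable, and $p\ge n\ge4$.

The inequality $p\ge n$ can be arranged by adding zero features. Unlike [6], we consider finite dictionaries and scalar outputs. The size of the dictionary enters our error bounds only through its logarithm.

**Assumption 2.** We have $|Y|\le1$, and $f^*=f_{\beta^*}$ almost surely for some $\beta^*$ with $\|\beta^*\|_1\le1$.

We write $W=Y-f^*(X)$. Given the dictionary and $\mu$, we define the optimal instability at risk $\eta$ by
$$\mathcal I_n(\eta)=\inf\Big\{\sup_P\mathcal I\ :\ \hat\beta\text{ satisfies }\sup_P\mathcal R\le\eta\Big\},$$
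where $P$ ranges over the laws with marginal $\mu$ that satisfy Assumption 2.

The empirical scalar product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The effective rank for this norm is $\mathcal N_n$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

Besides standard concentration inequalities [1], we use two covering estimates. Let $e_1,\dots,e_p$ be vectors of norm at most $d$ in a Euclidean space.

- *Maurey's lemma* [17]. For each integer $k\ge1$, the set $\{\sum_\gamma\beta_\gamma e_\gamma:\|\beta\|_1\le1\}$ is covered by $(2p)^k$ balls of radius $d/\sqrt k$.
- *The dual Sudakov inequality* [15, Section 3.3]. A Euclidean ball of radius $r$ is covered by at most $\exp(Cr^2d^2u^{-2}\log p)$ balls of radius $u$ for the seminorm $\max_\gamma|\langle\cdot,e_\gamma\rangle|$.

### 2.2. The effective rank

Subsets of a $\lambda$-independent set are $\lambda$-independent, and $\mathcal N(\lambda)\le1+1/\lambda$. Let $G_S$ be the Gram matrix of the features indexed by $S$. The diagonal entries of $G_S^{-1}$ are the inverses of the squared distances in Definition 2. Hence
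$$\operatorname{Tr}G_S^{-1}<1/\lambda\qquad\text{if $S$ is $\lambda$-independent.}\tag{4}$$
Both (4) and the next lemma also hold for the empirical norm.

**Lemma 1.** Let $N=\mathcal N(\lambda)$.

(a) There is a subspace $V$ of dimension less than $N$ such that $\operatorname{dist}^2(\varphi_\gamma,V)\le N\lambda$ for all $\gamma$.

(b) For every $S$ and every $\alpha>0$,
$$|S|\le2N+4(N\lambda+\alpha)\operatorname{Tr}(G_S+\alpha I)^{-1}.$$

*Proof.* (a) If the span of the features has dimension less than $N$, take it as $V$. Otherwise choose $N$ features with maximal Gram determinant. One of them is within squared distance $N\lambda$ of the span $V$ of the others. Replacing it by $\varphi_\gamma$ cannot increase the determinant, so $\varphi_\gamma$ is at least as close to $V$.

(b) We may assume $k=|S|\ge2N$. Projecting on $V$ and $V^\perp$, write $G_S=G'+G''$ with both terms positive semidefinite, $\operatorname{rank}G'<N$ and $\operatorname{Tr}G''\le kN\lambda$. An orthonormal basis $(u_j)$ of $\ker G'$ has at least $k/2$ elements, and $\sum_ju_j^\top(G_S+\alpha I)u_j\le k(N\lambda+\alpha)$. Two applications of the Cauchy–Schwarz inequality give
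$$\operatorname{Tr}(G_S+\alpha I)^{-1}\ge\sum_j\frac1{u_j^\top(G_S+\alpha I)u_j}\ge\frac{k}{4(N\lambda+\alpha)}.\qquad\square$$

We next compare the empirical geometry with that of $L^2(\mu)$.

**Lemma 2.** For an integer $k\ge1$, put $\Delta_k^2=C_1k\log p/n$, with $C_1$ large enough. With probability at least $1-p^{-3}$, the following holds. If $g$ is a combination of at most $k$ of the functions $f^*,\varphi_1,\dots,\varphi_p$, with coefficients of $\ell_1$-norm at most $B$, then
$$\|g\|_n\le2\|g\|+B\Delta_k,\qquad\|g\|\le2\|g\|_n+B\Delta_k,\qquad|\langle W,g\rangle_n|\le\Delta_k\|g\|_n+B\Delta_k^2.$$

*Proof.* By homogeneity take $B=1$, so that $|g|\le1$. For fixed $g$, apply Bernstein's inequality to $g^2$, and Hoeffding's inequality to $Wg$ conditionally on the inputs. With probability at least $1-4e^{-x}$,
$$\|g\|_n^2\le2\|g\|^2+\frac{Cx}n,\qquad\|g\|^2\le2\|g\|_n^2+\frac{Cx}n,\qquad|\langle W,g\rangle_n|\le\|g\|_n\sqrt{\frac{2x}n}.$$
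The class of these functions has a $1/n$-net in the uniform norm with at most $(3n(p+1))^k$ elements. Take a union bound with $x=Ck\log p$. The errors due to the net are absorbed in $C_1$. $\square$

From now on $N=\mathcal N(\lambda)$. Our condition on the regularization parameter is
$$0<\lambda\le1,\qquad n\lambda\ge C_0N\log p,\tag{5}$$
where $C_0$ is sufficiently large. In particular, $1/\lambda\le n\le p$.

**Lemma 3.** Under (5), $\mathcal N_n(\lambda)\le70N$ with probability at least $1-p^{-3}$.

*Proof.* Apply Lemma 2 with $k=70N$. By (5), $\Delta_k^2\le\lambda/16$. Suppose that a set $S$ of size $k$ is $\lambda$-independent for the empirical norm, and let $\hat G_S$ be its empirical Gram matrix. Since $\|u\|_1^2\le k\|u\|_2^2$ on $\mathbb R^S$, Lemma 2 gives $\hat G_S\preceq8(G_S+\alpha I)$ with $\alpha=k\lambda/64$. By (4), $\operatorname{Tr}(G_S+\alpha I)^{-1}\le8/\lambda$. Lemma 1(b) then yields $k\le34N+k/2$, a contradiction. $\square$

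## 3. Minimization of the randomly weighted functional

In this section the sample is fixed and only the weights are random. We take $0<\varepsilon\le1$; the case $\varepsilon=0$ will follow by a limit. In Section 3 and Section 4.1 we allow any center $a\in[8\log p,9\log p]$, because we shall later need to shift it. The logistic law satisfies $|F''|\le F'\le F$, so $\log F$ and $\log F'$ are $1$-Lipschitz. We write $\Xi$ for the event $\{\min_\gamma\xi_\gamma>1\}$, on which $w=\xi$.

### 3.1. Optimality conditions and the law of the minimizer

We shall remove the last observation gradually. For $t\in[0,1]$ let
$$\langle f,g\rangle_{n,t}=\frac1n\sum_{i<n}f(Z_i)g(Z_i)+\frac tnf(Z_n)g(Z_n),$$
and let $\beta^t$ minimize (1) with the data term $\|Y-f_\beta\|_{n,t}^2$. Then $\beta^1=\beta_n^\lambda$, while $\beta^0$ does not depend on $Z_n$. Comparison with the zero vector gives
$$\|\beta^t\|_1\le1/(2\lambda).\tag{6}$$

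Define the scores $z_\gamma^t(\beta)=\lambda^{-1}\langle Y-f_\beta,\varphi_\gamma\rangle_{n,t}$. A vector $\beta$ with support $S$ equals $\beta^t$ if and only if
$$z^t_\gamma(\beta)-\varepsilon\beta_\gamma=w_\gamma\operatorname{sgn}\beta_\gamma\quad(\gamma\in S),\qquad|z_\gamma^t(\beta)|\le w_\gamma\quad(\gamma\notin S).\tag{7}$$
With $x_{i,S}=(\varphi_\gamma(X_i))_{\gamma\in S}$, we put
$$A_S^t=\frac1n\sum_{i<n}x_{i,S}x_{i,S}^\top+\frac tnx_{n,S}x_{n,S}^\top+\lambda\varepsilon I .$$
For empty $S$, determinants equal one, and traces and norms equal zero.

**Lemma 4.** The vector $\beta^t$ is a Lipschitz function of $t$ and of each $w_\gamma$. Write $S=\operatorname{supp}\beta^t$. For almost every value of the parameter being varied, the coordinates outside $S$ have derivative zero, and
$$\frac{\partial\beta^t_S}{\partial t}=\frac{Y_n-f_{\beta^t}(X_n)}n\,(A_S^t)^{-1}x_{n,S},\qquad\frac{\partial|\beta^t_\gamma|}{\partial w_\gamma}=-\lambda\big[(A_S^t)^{-1}\big]_{\gamma\gamma}\quad(\gamma\in S).\tag{8}$$

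*Proof.* The Lipschitz property follows from strong convexity and (6). A Lipschitz function of one variable has derivative zero almost everywhere on its zero set, which proves the claim outside $S$. The coordinates in $S$ keep their signs near the given parameter value. The corresponding equalities in (7) therefore persist, and differentiating them gives (8). $\square$

Conditions (7) also determine the law of $\beta^t$. The change of variables below is familiar from objective perturbation [5] and selective inference [18]. For $\beta$ with support $S$, set
$$v_\gamma^t(\beta)=\begin{cases}\operatorname{sgn}(\beta_\gamma)\big(z^t_\gamma(\beta)-\varepsilon\beta_\gamma\big),&\gamma\in S,\\ \max\{1,|z_\gamma^t(\beta)|\},&\gamma\notin S.\end{cases}$$

**Lemma 5.** For every measurable $\Psi\ge0$,
$$\mathbb E_w\big[\mathbf 1_\Xi\Psi(\beta^t)\big]=\sum_S\int\Psi(\beta)\,\frac{\det A_S^t}{\lambda^{|S|}}\prod_{\gamma\in S}F'(v_\gamma^t)\mathbf 1_{\{v^t_\gamma>1\}}\prod_{\gamma\notin S}\big(1-F(v_\gamma^t)\big)\,d\beta_S,\tag{9}$$
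where each integral is over the vectors with support $S$.

*Proof.* Fix $S$ and the signs on $S$. By (7), the event $\Xi\cap\{\beta^t=\beta\}$ means that $\xi_\gamma=v^t_\gamma(\beta)>1$ on $S$, and that $\xi_\gamma>1$ and $\xi_\gamma\ge|z^t_\gamma(\beta)|$ outside $S$. The map $\beta_S\mapsto v^t_S(\beta)$ is affine, and its determinant has absolute value $\lambda^{-|S|}\det A_S^t>0$. Change variables on $S$, integrate out the other weights, and sum over supports and signs. $\square$

### 3.2. Sparsity properties

It is observed in [6], after Proposition 7, that a lower spectral bound on the active features would improve the sample error. With random weights, a bound of this kind holds automatically for the selected features.

**Proposition 1.** If $S=\operatorname{supp}\beta^1$, then
$$\mathbb E_w\big[\mathbf 1_\Xi\operatorname{Tr}(A_S^1)^{-1}\big]\le\lambda^{-1}\,\mathbb E_w\|\beta^1\|_1 .$$

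*Proof.* Fix all weights but one and regard $b=|\beta_\gamma^1|$ as a function of $\xi_\gamma$. By (6) and Lemma 4, it is bounded, Lipschitz and non-increasing. Integration by parts gives
$$\int(-b')F'=\int bF''\le\int bF'.$$
Insert the second formula of (8), valid for $\xi_\gamma>1$. Then integrate over the other weights and sum over $\gamma$. $\square$

We also need a cruder bound on the support which holds with high probability. For $h\in[0,1]$, let $\beta^{t,h}$ be defined as $\beta^t$, with $Y$ replaced by $hY$.

**Proposition 2.** Assume (5) and $\mathcal N_n(\lambda)\le70N$. Put $s=\lceil C_2N\log p\rceil$, where $C_2$ is large enough and independent of $C_0$. On $\Xi$, apart from an event of probability at most $p^{-3}$, we have for all $t,h\in[0,1]$
$$\|\beta^{t,h}\|_1\le6\quad\Longrightarrow\quad|\operatorname{supp}\beta^{t,h}|\le s .$$

*Proof.* Consider the set of score vectors
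$$\big\{\big(\lambda^{-1}\langle hY-f_\beta,\varphi_\gamma\rangle_{n,t}\big)_\gamma\ :\ t,h\in[0,1],\ \|\beta\|_1\le6\big\}.$$
We first show that it has a $1$-net in $\ell_\infty$ with at most $\exp(CN\log p)$ points. Put $k=70N$. Take $V$ from Lemma 1(a) for the empirical norm, and let $e_\gamma$ be the component of $\varphi_\gamma$ orthogonal to $V$. Thus $\dim V<k$ and $\|e_\gamma\|_n^2\le k\lambda$. Each of the following four steps changes the scores by at most $1/4$.

1. Replace $t$ by $1$. The change is at most $7/(n\lambda)$.
2. Round $h$ to a grid of mesh $\lambda/4$.
3. Round the projection of $f_\beta$ on $V$ to a $\lambda/4$-net, which needs at most $(72/\lambda)^k$ points.
4. Round $e_\beta=\sum_\gamma\beta_\gamma e_\gamma$, which enters only through $\langle e_\beta,e_\gamma\rangle_n$. By Maurey's lemma it lies in one of $(2p)^k$ balls of radius $6\sqrt\lambda$. By the dual Sudakov inequality, each ball has a $\lambda/4$-net for $\max_\gamma|\langle\cdot,e_\gamma\rangle_n|$ with at most $\exp(Ck\log p)$ points.

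Since $1/\lambda\le p$, the net has the stated size. It does not depend on the weights.

For a point $\zeta$ of the net, let
$$U=\{\gamma:\xi_\gamma\le|\zeta_\gamma|+1\},\qquad U'=\{\gamma:\xi_\gamma\le|\zeta_\gamma|-2\}.$$
Given $U$, its elements belong to $U'$ independently. Each does so with probability at least $e^{-3}$, because $\log F$ is $1$-Lipschitz. Hence $\mathbb P(|U|>s,\ |U'|\le6)\le e^{-cs}$. For $C_2$ large, with probability at least $1-p^{-3}$ this happens at no point of the net.

Now let $\beta=\beta^{t,h}$ satisfy $\|\beta\|_1\le6$, and let $\zeta$ be within distance $1$ of its score vector $z$. By (7), $\operatorname{supp}\beta\subset U$. If $\gamma\in U'$, then $w_\gamma\le|z_\gamma|-1$, and (7) forces $\varepsilon|\beta_\gamma|\ge1$. Thus $|U'|\le6$, and therefore $|U|\le s$. $\square$

## 4. Probabilistic error estimates

### 4.1. Prediction error and size of the coefficients

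**Proposition 3.** Under (5), there is an event $\Omega$ of probability at least $1-Cp^{-3}$ on which:

(a) $a/2\le\xi_\gamma\le3a/2$ for all $\gamma$, and $\mathcal N_n(\lambda)\le70N$;

(b) $\|\beta^t\|_1\le5$ and $|\operatorname{supp}\beta^t|\le s$ for all $t\in[0,1]$;

(c) $\|f_{\beta^1}-f^*\|^2\le C\lambda\log p$.

In particular, $\mathbb E\|\beta^1\|_1\le C$.

*Proof.* The bounds on the $\xi_\gamma$ fail with probability at most $2pe^{-a/2}\le2p^{-3}$. When they hold, so does $\Xi$. We intersect this event with those of Lemma 3, Proposition 2, and Lemma 2 for $k=s+1$. By (5), $\Delta=\Delta_{s+1}$ satisfies $16\Delta^2\le\lambda a$.

Suppose that $\beta=\beta^{t,h}$ has $\|\beta\|_1\le6$, and put $g=f_\beta-hf^*$. Comparing $\beta$ with $h\beta^*$ in the functional gives
$$\|g\|_{n,t}^2+\lambda a\|\beta\|_1\le2h\langle W,g\rangle_{n,t}+3\lambda a+\lambda .$$
Since $|g|\le7$ and $|W|\le2$, replacing $t$ by $1$ in the norm and the scalar product costs at most $77/n\le\lambda$. By Proposition 2, $g$ is a combination of at most $s+1$ functions. Lemma 2 therefore gives $2|\langle W,g\rangle_n|\le\frac12\|g\|_n^2+16\Delta^2$. It follows that
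$$\tfrac12\|g\|_n^2+\lambda a\|\beta\|_1\le4\lambda a+2\lambda\le5\lambda a .$$

Thus $\|\beta^{t,h}\|_1$ never lies in $(5,6]$. It is continuous in $h$ and vanishes at $h=0$, so it is at most $5$ at $h=1$. This proves (b). For $t=h=1$, the last display and $\|g\|\le2\|g\|_n+7\Delta$ prove (c). The bound in expectation follows from (b) and (6). $\square$

### 4.2. Fluctuations due to sampling

The key step is to bound the influence of one observation. At $t=1$ the observations are exchangeable, and this turns the first formula of (8) into the trace of Proposition 1. For $t<1$ exchangeability is lost and the support may change. We recover it by comparing the two laws given by (9).

**Lemma 6.** Assume (5) and $a=8\log p$. For all $t\in[0,1]$, with $S=\operatorname{supp}\beta^t$,
$$\mathbb E\big[\mathbf 1_\Omega\,t\,\|(A_S^t)^{-1}x_{n,S}\|_2^2\big]\le C/\lambda .$$

*Proof.* Fix the sample and a set $S$, and put $\ell=x_{n,S}^\top(A_S^0)^{-1}x_{n,S}/n$. The formulas for a rank-one update read
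$$\det A^t_S=(1+t\ell)\det A_S^0,\qquad(A_S^t)^{-1}x_{n,S}=\frac{(A_S^0)^{-1}x_{n,S}}{1+t\ell}.$$
Since $t/(1+t\ell)$ increases with $t$,
$$t\,\|(A_S^t)^{-1}x_{n,S}\|_2^2\,\det A_S^t\le\|(A_S^1)^{-1}x_{n,S}\|_2^2\,\det A_S^1.\tag{10}$$

Let $\delta=7/(n\lambda)$. By (5), $\delta s\le1$. On $\Omega$, the vector $\beta^t$ belongs to
$$\mathcal B=\{\beta:\ \|\beta\|_1\le5,\ |\operatorname{supp}\beta|\le s,\ v_\gamma^t(\beta)\ge a/2\text{ for }\gamma\in\operatorname{supp}\beta\}.$$
For $\beta\in\mathcal B$ we have $|v_\gamma^t-v_\gamma^1|\le\delta$ for every $\gamma$. In particular, $v^1_\gamma>1$ on the support. Let $\tilde F(u)=F(u-\delta)$ be the logistic law with center $a+\delta$. Then
$$1-F(v_\gamma^t)\le1-\tilde F(v_\gamma^1),\qquad F'(v_\gamma^t)\le e^{2\delta}\tilde F'(v_\gamma^1).$$
The shift of the center thus absorbs the effect of all the unselected features. The selected ones cost at most a factor $e^{2\delta s}\le e^2$.

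Insert these inequalities and (10) in (9), restricted to $\mathcal B$. Then read (9) from right to left, with $t=1$ and $\tilde F$ in place of $F$. After averaging over the sample, we obtain
$$\mathbb E\big[\mathbf 1_\Omega\,t\,\|(A_S^t)^{-1}x_{n,S}\|_2^2\big]\le e^2\,\tilde{\mathbb E}\big[\mathbf 1_\Xi\|(A_S^1)^{-1}x_{n,S}\|_2^2\big].$$
On the right, the weights have center $a+\delta$ and $S=\operatorname{supp}\beta^1$. There $S$ and $A_S^1$ are symmetric functions of the observations. We may therefore replace the squared norm by
$$\frac1n\sum_{i=1}^n\|(A_S^1)^{-1}x_{i,S}\|_2^2=\operatorname{Tr}\big[(A^1_S)^{-2}(A^1_S-\lambda\varepsilon I)\big]\le\operatorname{Tr}(A_S^1)^{-1}.$$
Propositions 1 and 3, applied with center $a+\delta$, complete the proof. $\square$

We can now prove the upper bounds.

**Theorem 1.** Suppose that Assumptions 1 and 2 and condition (5) hold, and let $0\le\varepsilon\le1$. Then the randomly weighted elastic net satisfies
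$$\mathcal R\le C\lambda\log p,\qquad\mathbb E|\operatorname{supp}\beta_n^\lambda|\le C\mathcal N(\lambda),$$
$$\mathbb E\|\beta_n^\lambda(\mathbf Z)-\beta_n^\lambda(\mathbf Z')\|_2^2\le\frac C{n\lambda},\qquad\mathcal I\le C\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}} .$$

*Proof.* Assume first that $\varepsilon>0$. The risk bound follows from Proposition 3(c), since by (6) the complement of $\Omega$ contributes at most $C\lambda^{-2}p^{-3}\le C\lambda$.

Let $S=\operatorname{supp}\beta^1$. On $\Omega$, Lemma 1(b) for the empirical norm, with $\alpha=\lambda\varepsilon$, gives
$$|S|\le CN\big(1+\lambda\operatorname{Tr}(A_S^1)^{-1}\big).$$
Outside $\Omega$ we use $|S|\le p$. Propositions 1 and 3 then give $\mathbb E|S|\le CN$.

Next, by the Cauchy–Schwarz inequality,
$$\|\beta^1-\beta^0\|_2^2\le2\int_0^1t\,\|\partial_t\beta^t\|_2^2\,\frac{dt}{\sqrt t}.$$
On $\Omega$ the residual in (8) is at most $6$ in absolute value. Using Lemma 6 on $\Omega$ and (6) outside it, we get
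$$\mathbb E\|\beta^1-\beta^0\|_2^2\le\frac C{n^2\lambda}+\frac C{\lambda^2p^3}\le\frac{C}{n^2\lambda}.$$
The Efron–Stein inequality [1, Theorem 3.1] states that a function $T$ of independent variables has $\operatorname{Var}T\le\sum_i\mathbb E(T-T_i)^2$, whenever $T_i$ does not depend on the $i$-th variable. We apply it to each coordinate, conditionally on the weights. By symmetry,
$$\mathbb E\|\beta_n^\lambda(\mathbf Z)-\beta_n^\lambda(\mathbf Z')\|_2^2\le2n\,\mathbb E\|\beta^1-\beta^0\|_2^2\le\frac C{n\lambda}.$$
The difference of the two estimates is supported on the union of their supports. The Cauchy–Schwarz inequality therefore gives $\mathcal I^2\le C\,\mathbb E|S|/(n\lambda)$, which proves the last bound.

No constant depends on $\varepsilon$. As $\varepsilon\downarrow0$, the minimizer of (1) converges to the minimizer of least $\ell_2$-norm for $\varepsilon=0$. The size of the support is lower semicontinuous, so Fatou's lemma extends all four bounds to $\varepsilon=0$. $\square$

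**Remark 1.** By Jensen's inequality, averaging any estimator over its seed increases neither $\mathcal R$ nor $\mathcal I$. The bounds on risk and instability therefore also hold for the deterministic estimator $\mathbb E_w\beta_n^\lambda$. A shared seed is needed only to retain sparsity.

## 5. Lower bounds

### 5.1. A general inequality

An accurate estimator has to follow the data in every direction in which the regression function can vary. The next proposition shows that each such direction adds to the instability. The count rests on Stein's integration by parts. Inequality (11) is a change-of-expectation bound in the spirit of [7].

**Proposition 4.** Let $H\subset L^2(\mu)$ have dimension $D$, and suppose that the orthogonal projection $\Pi$ on $H$ satisfies $\|\Pi\varphi_\gamma\|\le d$ for all $\gamma$. Let $K\subset H$ be a closed convex set of functions $f_\beta$ with $\|\beta\|_1\le1/2$. Let $g\sim N(0,\sigma^2I_H)$, and assume that $\mathbb E\operatorname{dist}^2(g,K)\le D\sigma^2/16$. Then
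$$\mathcal I_n\Big(\frac{D\sigma^2}{16}\Big)\ge c\,\frac Dd\,\min\Big\{\frac1{\sqrt n},\frac\sigma{\sqrt{\log p}}\Big\}.$$

*Proof.* Consider an estimator with $\sup_P\mathcal R\le D\sigma^2/16$, and put $\rho=\sup_P\mathcal I$. By Remark 1 we may take it to be deterministic. For $\theta\in H$, let $P_\theta$ be the law under which $Y=\pm1$ and the regression function is the point of $K$ nearest to $\theta$. Put
$$b(\theta)=\mathbb E_\theta\hat\beta,\qquad m_\gamma(\theta)=\mathbb E_\theta|\hat\beta_\gamma-b_\gamma(\theta)|.$$
Then $\sum_\gamma m_\gamma(\theta)\le\rho$ for every $\theta$. The function $b$ is bounded, because the likelihood ratios between the laws $P_\theta^n$ are at most $3^n$.

Let $\tau=\min\{1/(2\sqrt n),\sigma/\sqrt{\log p}\}$, and suppose $\|\theta-\theta'\|\le\tau$. Projection on $K$ is a contraction, and the elements of $K$ are bounded by $1/2$. Hence $\mathrm{KL}(P_\theta^n,P_{\theta'}^n)\le\frac43n\tau^2\le\frac13$. By Pinsker's inequality, the measure $\min\{P_\theta^n,P^n_{\theta'}\}$ has mass at least $1/2$. Integrating the triangle inequality against this measure gives
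$$|b_\gamma(\theta)-b_\gamma(\theta')|\le2\big(m_\gamma(\theta)+m_\gamma(\theta')\big).\tag{11}$$

Put $u_\gamma=\Pi\varphi_\gamma/d$, so that $\|u_\gamma\|\le1$. The risk bound implies $\|\Pi f_{b(\theta)}-\theta\|\le\sigma\sqrt D/4+\operatorname{dist}(\theta,K)$. By the Cauchy–Schwarz inequality,
$$d\sum_\gamma\mathbb E\big[b_\gamma(g)\langle u_\gamma,g\rangle\big]=\mathbb E\langle\Pi f_{b(g)},g\rangle\ge D\sigma^2/2.\tag{12}$$

We now bound each term from above. Gaussian integration by parts, applied to the function $\theta\mapsto\tau^{-1}\int_0^\tau b_\gamma(\theta+tu_\gamma)\,dt$, gives
$$\mathbb E\big[b_\gamma(g)\langle u_\gamma,g\rangle\big]=\frac{\sigma^2}\tau\mathbb E\big[b_\gamma(g+\tau u_\gamma)-b_\gamma(g)\big]+\frac1\tau\int_0^\tau\mathbb E\Big[\big(b_\gamma(g)-b_\gamma(g+tu_\gamma)\big)\langle u_\gamma,g\rangle\Big]dt .$$
Apply (11) to both differences. In the terms containing $m_\gamma(g+tu_\gamma)$, translate the variable of integration by $tu_\gamma$. With $T=\tau\sigma^{-2}\max_\gamma|\langle u_\gamma,g\rangle|$, this multiplies the Gaussian density by at most $e^T$. Moreover, since $\tau\le\sigma$,
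$$|\langle u_\gamma,g-tu_\gamma\rangle|\le\frac{\sigma^2}\tau(T+1)\le\frac{\sigma^2}\tau e^T\qquad(0\le t\le\tau).$$
Consequently,
$$\mathbb E\big[b_\gamma(g)\langle u_\gamma,g\rangle\big]\le\frac{8\sigma^2}\tau\,\mathbb E\big[m_\gamma(g)e^{2T}\big].$$
With $q=\log p\ge1$ we have $\mathbb Ee^{2T}\le(2p\,e^{2q^2\tau^2/\sigma^2})^{1/q}\le C$. Summing over $\gamma$ and comparing with (12) gives $\rho\ge cD\tau/d$. $\square$

### 5.2. Optimality on a given dictionary

**Theorem 2.** Fix a dictionary satisfying Assumption 1 and a marginal $\mu$. Assume (5), and assume that $\mathcal N(\lambda)>4\mathcal N(\Lambda\lambda)$ for some $\Lambda>1$. Then
$$\mathcal I_n\Big(\frac\lambda{768}\Big)\ge\frac c{\sqrt\Lambda}\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}},\qquad\mathcal I_n(C\lambda\log p)\le C\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}}.$$

*Proof.* The second inequality is Theorem 1. For the first, take a $\lambda$-independent set $S$ of size $k=\mathcal N(\lambda)-1\ge4\mathcal N(\Lambda\lambda)$. Lemma 1(a), at scale $\Lambda\lambda$, gives a subspace $V$ of dimension less than $k/4$ whose distance from every feature is at most $d=\sqrt{k\Lambda\lambda}$.

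By (4), fewer than $k/4$ eigenvalues of $G_S$ are below $k\lambda/4$. Within the span of the remaining eigenvectors, keep the vectors $u$ such that $f_u\perp V$. The corresponding functions $f_u$ form a space $H$ of dimension $D\in[k/2,k]$. Since $H\perp V$, we have $\|\Pi\varphi_\gamma\|\le d$ for all $\gamma$. For these vectors,
$$\|u\|_1^2\le k\|u\|_2^2\le4\|f_u\|^2/\lambda .$$
We can therefore take for $K$ the ball of $H$ with radius $r=\sqrt\lambda/4$.

Choose $\sigma$ so that $D\sigma^2=r^2/3=\lambda/48$. From $(x-r)_+\le x^2/(4r)$ we get
$$\mathbb E\operatorname{dist}^2(g,K)\le\frac{3D^2\sigma^4}{16r^2}=\frac{D\sigma^2}{16}.$$
By (5), $\sigma/\sqrt{\log p}\ge c/\sqrt n$. Proposition 4 gives the result. $\square$

**Corollary 1.** Suppose that $\mathcal N(\lambda)\asymp\lambda^{-b}$ for $1/n\le\lambda\le1$, where $0<b\le1$. For $C(\log p)(\log p/n)^{1/(1+b)}\le\eta\le c$,
$$\frac c{\sqrt n}\Big(\frac1\eta\Big)^{\frac{1+b}2}\le\mathcal I_n(\eta)\le\frac C{\sqrt n}\Big(\frac{\log p}\eta\Big)^{\frac{1+b}2}.$$
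Here the constants depend only on $b$ and on the constants in the hypothesis.

*Proof.* The growth condition holds with a constant $\Lambda$. Take $\lambda=768\eta$ for the lower bound and $\lambda=\eta/(C\log p)$ for the upper bound. $\square$

We give two examples. Orthogonal features with norms of order $\gamma^{-\alpha}$ have $b=1/(2\alpha+1)$. This covers the rescaled wavelets of [6] under the uniform law.

A highly correlated example is given by the steps $\mathbf 1_{[0,j/p]}$ under the uniform law on $[0,1]$. Among any $k\ge2$ steps, two are within squared distance $1/(k-1)$. On the other hand, $k$ regularly spaced steps are each at squared distance at least $1/(4k)$ from the span of the others. Hence $b=1/2$, and the optimal instability is $\eta^{-3/4}n^{-1/2}$ up to a power of $\log p$.

**Remark 2.** Some growth condition is needed in Theorem 2. If the only nonzero features are $k$ fixed orthonormal functions, the estimator $\hat\beta_\gamma=\langle Y,\varphi_\gamma\rangle_n$ has risk at most $k/n$ and instability $O(k/\sqrt n)$. This is below the order in (2) when $\lambda$ is much smaller than $1/k$. We do not determine $\mathcal I_n$ at scales where the effective rank stops growing.

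### 5.3. The worst dictionary

**Theorem 3.** Let $C\sqrt{\log p/n}\le\eta\le1/256$. The supremum of $\mathcal I_n(\eta)$ over all marginals and all dictionaries satisfying Assumption 1 is, up to absolute constants,
$$\min\Big\{1,\frac{\log p}{\eta\sqrt n}\Big\}.$$
Risk and instability can both tend to zero, uniformly over dictionaries and distributions, if and only if $\log p=o(\sqrt n)$.

*Proof.* For the lower bound we only need $1/(256\sqrt n)\le\eta\le1/256$. Put $m=\lfloor1/(256\eta)\rfloor$ and $q=\lfloor\log_2\sqrt p\rfloor$, so that $m2^q\le p$. Let $X=(J,\zeta)$ be uniform on $\{1,\dots,q\}\times\{\pm1\}^m$. Take as features the functions $h(J)\zeta_l$, with $h\in\{\pm1\}^q$ and $l\le m$, and complete the dictionary with zeros.

The span $H$ of the features has dimension $D=qm$ and orthonormal basis $\sqrt q\,\mathbf 1_{\{J=j\}}\zeta_l$. Let $K$ be the cube on which all coordinates in this basis have absolute value at most $r=1/(2m\sqrt q)$. Its elements are sums $\sum_lg_l(J)\zeta_l$ with $|g_l|\le1/(2m)$. Each $2mg_l$ is a convex combination of sign vectors, so these elements have coefficients of $\ell_1$-norm at most $1/2$.

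Take $\sigma=r/2$. The inequality $(x-r)_+\le x^2/(4r)$, used in each coordinate, verifies the hypothesis of Proposition 4. Also $D\sigma^2/16=1/(256m)\ge\eta$. With $d=1$ we obtain
$$\mathcal I_n(\eta)\ge c\,qm\min\Big\{\frac1{\sqrt n},\frac1{4m\sqrt{q\log p}}\Big\}\ge c\min\Big\{\frac{\log p}{\eta\sqrt n},1\Big\}.$$

For the upper bound in the full range we use entropy penalization. As in [13], we compare its empirical and population solutions. Let $\phi_1,\dots,\phi_{2p}$ be the functions $\pm\varphi_\gamma$. For a probability vector $\pi$ put $L_n(\pi)=\|Y-\sum_j\pi_j\phi_j\|_n^2$ and $L=\mathbb EL_n$. Let $\hat\pi$ and $\bar\pi$ minimize $L_n$ and $L$, respectively, with the penalty $\lambda\sum_j\pi_j\log\pi_j$. The estimator is the signed coefficient vector of $\hat\pi$.

Since $L_n(\pi)=\sum_{j,l}\pi_j\pi_l\langle Y-\phi_j,Y-\phi_l\rangle_n$, Hoeffding's inequality gives $\mathbb E\sup|L_n-L|\le C\sqrt{\log p/n}$. The risk is therefore at most $\lambda\log(2p)+C\sqrt{\log p/n}$. This is at most $\eta$ for $\lambda=\eta/(2\log 2p)$.

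Both minimizers have positive entries. Their first-order conditions and the convexity of $L_n$ give
$$\lambda\,\mathrm{KL}(\hat\pi,\bar\pi)\le\sum_j\chi_j(\hat\pi_j-\bar\pi_j),\qquad\chi=\nabla L(\bar\pi)-\nabla L_n(\bar\pi).$$
Each $\chi_j$ is centered and satisfies $\mathbb Ee^{u\chi_j}\le e^{8u^2/n}$. By the variational formula for relative entropy,
$$\frac2\lambda\sum_j\chi_j\hat\pi_j\le\mathrm{KL}(\hat\pi,\bar\pi)+\log\sum_j\bar\pi_je^{2\chi_j/\lambda}.$$
Taking expectations gives $\mathbb E\,\mathrm{KL}(\hat\pi,\bar\pi)\le32/(n\lambda^2)$. By Pinsker's inequality, $\mathcal I\le\min\{2,16/(\lambda\sqrt n)\}$.

For the last assertion, use the upper bound with $\eta=(\log p/\sqrt n)^{1/2}$ and the lower bound with $\eta=1/256$. $\square$

Since $\mathcal N(\lambda)\le2/\lambda$ for $\lambda\le1$, Theorem 1 shows that the randomly weighted elastic net itself attains the order (3) whenever $\eta\ge C(\log p)^{3/2}/\sqrt n$. It does so with $O(\log p/\eta)$ features on average.

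### 5.4. The need for randomization

We first show that the $\ell_2$-penalty cannot replace the random weights. We only consider $\lambda\varepsilon\le1$, since larger values give risk at least $1/4$ already for the single feature $\varphi=Y=1$.

**Proposition 5.** Let $n$ be large and $p\ge100n^2$. Let $X$ be uniform on $\{1,\dots,p\}$, let $\varphi_\gamma(x)=\mathbf 1_{\{x\ne\gamma\}}$, and let $Y=\pm1$ be independent of $X$ with mean $1/2$. For every common weight $w_\gamma=w\ge0$ and all parameters with $\lambda\varepsilon\le1$, the minimizer of (1) has $\mathcal R\ge1/200$ or $\mathcal I\ge1/25$.

This example satisfies Assumption 2 and has $\mathcal N(\lambda)\le2$ for $\lambda\ge1/p$. Under (5), random weights give it instability $O(1/\sqrt{n\lambda})$.

*Proof.* Suppose $\mathcal R<1/200$. Let $\beta$ be the minimizer and $T=\sum_\gamma\beta_\gamma$. Since $\int f_\beta\,d\mu=(1-1/p)T$, we have $|\mathbb ET|\le1$, and $T\ge3/10$ with probability at least $7/8$. With probability at least $1/2$, in addition, the inputs are distinct and at least $n/5$ labels are negative. We claim that on this event $\sum_i|\beta_{X_i}|>1/10$.

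Assume the contrary. The features whose index is not among the inputs coincide on the sample. They therefore share one coefficient, which must be positive. Let $r_i=Y_i-T+\beta_{X_i}$ be the residuals and $\bar r$ their mean. The optimality condition for these features gives $\bar r\ge\lambda w$. If $Y_i=-1$, then $r_i\le-1$, and the condition for the feature $X_i$ gives
$$\lambda\varepsilon\beta_{X_i}\ge\bar r-r_i/n-\lambda w\ge1/n .$$
This is impossible for $\varepsilon=0$. For $\varepsilon>0$ it forces $\sum_i|\beta_{X_i}|\ge1/5$, again a contradiction. The claim follows.

By symmetry, every coordinate of $\mathbb E\beta$ equals $\mathbb ET/p$. Hence $\mathcal I\ge\mathbb E\|\beta-\mathbb E\beta\|_1\ge1/20-n/p\ge1/25$. $\square$

Our last result concerns all estimators and all sample sizes. It can be read as a $p$-dimensional form of the two-feature example of [6].

**Theorem 4.** Let $\mathcal X=\{\pm1\}^p$ and $\varphi_\gamma(x)=x_\gamma$, and let $n,k\ge1$ be any integers. Suppose that an estimator has a seed with at most $L$ values and satisfies
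$$\mathcal R\le\frac1{100},\qquad\mathcal I\le\frac1{100},\qquad\mathbb E|\operatorname{supp}\hat\beta|\le k$$
for every distribution obeying Assumption 2. Then $kL\ge p/84$.

*Proof.* Put $j=84k$; we may assume $j\le p$. For $\theta\in\mathbb R^p$ with $\|\theta\|_\infty=1$, let $Y$ be a fair sign and $X=YU$. Here $U$ is independent of $Y$ and has independent entries $\pm1$ with means $\theta_\gamma$. Some coordinate of $U$ is constant, so Assumption 2 holds with a single feature. Moreover, $\|f_\beta-f^*\|^2\ge(1-\beta^\top\theta)^2$.

For each seed $\omega$, the mean $b_\omega(\theta)=\mathbb E_\theta\hat\beta(\mathbf Z,\omega)$ is a polynomial in $\theta$. Hence $D_\omega(\theta)=b_\omega(\theta)-b_\omega(-\theta)$ is continuous and odd.

Fix $\theta$. By Markov's inequality there is a seed $\omega$ for which the three hypotheses hold conditionally, at both $\theta$ and $-\theta$, with bounds seven times larger. The risk bounds give
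$$\|D_\omega(\theta)\|_1\ge D_\omega(\theta)^\top\theta\ge2-2\sqrt{0.07}\ge1.$$
By Markov's inequality over the sample, each of $b_\omega(\pm\theta)$ is within $\ell_1$-distance $0.21$ of a vector with at most $21k$ nonzero entries. So $D_\omega(\theta)$ has mass at most $0.42$ outside its $j/2$ largest entries. Its $j$ largest entries therefore do not all have the same absolute value, since otherwise that mass would be at least $1/2$.

For every $\omega$ and $\theta$, soft-threshold $D_\omega(\theta)$ at its $j$-th largest absolute value, and call the result $\tilde D_\omega(\theta)$. This map is continuous and odd, and its values have fewer than $j$ nonzero entries. We have shown that for each $\theta$ it is nonzero for some $\omega$.

Let $M$ be a $j\times p$ Vandermonde matrix with distinct nodes, so that any $j$ columns are linearly independent. Then $\theta\mapsto(M\tilde D_\omega(\theta))_\omega$ is a continuous odd map from the boundary of the cube $[-1,1]^p$ to $\mathbb R^{jL}\setminus\{0\}$. The Borsuk–Ulam theorem gives $jL\ge p$. $\square$

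A deterministic method meeting these requirements must therefore select at least $p/84$ features on average for some distribution, although one feature predicts $Y$ exactly. By Theorem 1, the randomly weighted elastic net meets them with $O(\log p)$ features whenever $C\log^3p\le n\le p$.
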